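# Sharp Resolution Limits for Clustering Self-similar Processes with Wide-sense Stationary Ergodic Increments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng, Rao and Zhao proposed to cluster self-similar processes with wide-sense stationary ergodic increments through their covariances, which are those of fractional Brownian motion. We determine how finely any method can resolve the self-similarity index in this class. There is a family in which indexes within $r_n$ of each other are asymptotically indistinguishable from $n$ observations if and only if $\sum_n r_n^2(\log n)/n<\infty$. The critical resolution is thus $1/(\log n\sqrt{\log\log n})$, against $n^{-1/2}$ in the Gaussian case. If the empirical variance converges at a prescribed regular speed $\varepsilon$, the minimax resolution is $\min_k\varepsilon(k)/\log(n/k)$. When the number of clusters is unknown, consistent clustering by index is possible, while consistent clustering by covariance structure is not.

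**MSC (2020):** 60G18 · 62M10 · 62H30 · 62C20

## 1 Introduction

A consistency theorem for a clustering algorithm says that distinct clusters are eventually separated. It does not say how close two clusters may be at a given path length. Peng, Rao and Zhao (2019) introduced the clustering of wide-sense stationary ergodic processes by their means and covariances. In their Section 3 they sought to improve its efficiency on the following class.

**Definition 1.1 (The class $\mathcal S$).** A real process $X=\{X_t\}_{t\ge0}$ belongs to $\mathcal S$ if:

- it is self-similar with some index $H\in(0,1)$, i.e., $\{X_{ct}\}_t$ and $\{c^HX_t\}_t$ have the same law for all $c>0$;
- $\sigma^2:=\mathbb EX_1^2\in(0,\infty)$;
- the increments $Z_t=X_t-X_{t-1}$, $t\in\mathbb N$, are wide-sense stationary, and their empirical mean and auto-covariances converge almost surely to the true ones.

These increments are centered, with auto-covariance $\frac{\sigma^2}2(|k+1|^{2H}+|k-1|^{2H}-2|k|^{2H})$. In particular,
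$$V_k:=\frac1k\sum_{t=1}^kZ_t^2\xrightarrow[k\to\infty]{a.s.}\sigma^2. \tag{1.1}$$
The covariance structure has only two parameters and the scaling is exact, so one might expect nearly parametric behavior. We ask three questions.

**Question 1.** How close may two indexes be, if paths of length $n$ are to be told apart?

**Question 2.** How does the answer depend on the speed of convergence in (1.1)?

**Question 3.** Must the number $\kappa$ of clusters be known? Peng et al. (2019) leave this open for wide-sense stationary ergodic processes.

### 1.1 Preliminary Results: Clustering Processes and Estimating the Index

Khaleghi et al. (2016) gave consistent offline and online algorithms for strictly stationary ergodic processes with known $\kappa$. Ryabko (2010) showed that equality of two process distributions cannot be consistently tested. His processes are binary and are not self-similar. Peng et al. (2019) use a covariance-based dissimilarity $\widehat{d^*}$ and, on $\mathcal S$, a logarithmic variant designed to be roughly linear in $H$. They give no rate of convergence.

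For fractional Brownian motion with unknown variance, the optimal rate for $H$ is $n^{-1/2}$ (Dahlhaus, 1989; Brouste and Fukasawa, 2018). Polynomial rates are known in particular non-Gaussian models (Tudor and Viens, 2009). For stable processes, Dang and Istas (2017) show that a two-scale estimator inherits an assumed speed of convergence of the underlying ergodic averages. Wu and Peng (2026) estimate $H$ from empirical moments of the Lamperti (1962) transformation, which we also use in Section 2.

The closest lower bounds concern the memory parameter of a stationary sequence (Giraitis et al., 1997; Soulier, 2010), and Soulier's can be logarithmic. They are obtained by perturbing the spectral density. This cannot be done in $\mathcal S$, where $(H,\sigma)$ determines the spectral density. We know of no earlier lower bound for $\mathcal S$ that excludes a polynomial rate.

### 1.2 Statistical Setting: Resolution of the Index

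Let $\Delta_n(X,X')$ be the total variation distance between the laws of $(X_1,\dots,X_n)$ and $(X'_1,\dots,X'_n)$. It limits every clustering algorithm. Indeed, take three independent paths: one from $X$, one from $X'$, and one from either with probability $1/2$. Even an algorithm that knows $\kappa=2$ and both laws finds the true partition with probability at most $(1+\Delta_n(X,X'))/2$.

**Definition 1.2 (Unresolvable family).** Let $I\subset(0,1)$ be an interval of positive length, and let $X^H\in\mathcal S$ have index $H$ for each $H\in I$. This family is *unresolvable at resolution* $(r_n)$ if, for every $H\in I$,
$$\sup\big\{\Delta_n(X^H,X^{H'}):H'\in I,\ |H'-H|\le r_n\big\}\xrightarrow[n\to\infty]{}0. \tag{1.2}$$

Our answers are as follows.

1. For non-increasing $(r_n)$, an unresolvable family exists if and only if
$$\sum_{n\ge2}\frac{r_n^2\log n}{n}<\infty \tag{1.3}$$
(Theorem 4.2). For $r_n=(\log n)^{-1}(\log\log n)^{-p}$ this means $p>1/2$. One estimator has error $o(1/\log n)$ almost surely throughout $\mathcal S$ (Theorem 2.1), and no specified faster rate is attainable (Corollary 4.3).
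2. If (1.1) holds in $L^2$ at a regular speed $\varepsilon(k)$, the minimax resolution is $\min_{k\le n/2}\varepsilon(k)/\log(n/k)$ (Theorem 5.1).
3. Without $\kappa$, the partition by $H$ can be recovered (Corollary 2.2), but the partition by $(H,\sigma)$ cannot (Theorem 4.5).

## 2 An Asymptotically Consistent Algorithm with Unknown $\kappa$

Put $n_j=8^{2^j}$ for $j\ge0$. For $n_j\le n<n_{j+1}$, let $\ell=2^j$ and define
$$R_i=\sum_{k=1}^{\ell}2^{-k}|X_{k2^i}|,\qquad f(h)=\sum_{i=0}^{\ell-1}2^{(\ell-i)h}R_i-\sum_{i=\ell}^{2\ell-1}2^{(\ell-i)h}R_i .$$
The function $f$ is continuous and non-decreasing. It involves $O(\log^2n)$ observations, all at times at most $n_j$. Set
$$\widehat H_n=\inf\{h\in[0,1]:f(h)\ge0\},\qquad\inf\emptyset:=1 .$$

**Theorem 2.1.** *For every $X\in\mathcal S$, almost surely,*
$$\sum_{j\ge0}4^j(\widehat H_{n_j}-H)^2<\infty .$$
*In particular, $(\widehat H_n-H)\log n\to0$ almost surely.*

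*Proof.* By self-similarity,
$$Y_i=2^{-iH}\sum_{k\ge1}2^{-k}|X_{k2^i}|,\qquad i\ge0,$$
is strictly stationary and square integrable. By (1.1), $Y_0>0$ almost surely. By Birkhoff's theorem the averages of the $Y_i$ converge to a conditional expectation $\bar Y$ of $Y_0$, so $\bar Y>0$ almost surely.

The truncation error $\tau_j=\ell^{-1}\sum_{i<2\ell}|Y_i-2^{-iH}R_i|$ satisfies $\|\tau_j\|_2\le2\sigma\sum_{k>\ell}k2^{-k}$. Hence $\sum_j\tau_j^2<\infty$ almost surely.

Next we use a classical square function estimate for ergodic averages (cf. Jones et al., 1996). Let $D_j=\ell^{-1}\sum_{i<\ell}(Y_i-Y_{i+\ell})$, and let $m_Y$ be the spectral measure of $Y$. Then
$$\mathbb ED_j^2=\int_{-\pi}^{\pi}\frac{4\sin^4(\ell\lambda/2)}{\ell^2\sin^2(\lambda/2)}\,m_Y(d\lambda)\le C\int_{-\pi}^{\pi}\min\{(2^j\lambda)^2,(2^j\lambda)^{-2}\}\,m_Y(d\lambda).$$
The sum over $j$ of the last integrand is bounded in $\lambda$. Hence $\sum_jD_j^2<\infty$ almost surely.

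Put $F_j(z)=\ell^{-1}2^{-\ell H}f(H+z/\ell)$. On one hand, $|F_j(0)|\le|D_j|+\tau_j\to0$. On the other hand, all terms of $F_j'$ are non-negative, so
$$\inf_{|z|\le1}F_j'(z)\ge\frac{\log2}{4\ell}\sum_{i<\ell/2}2^{-iH}R_i\xrightarrow{a.s.}\frac{\log2}{8}\,\bar Y .$$
For large $j$, the function $f$ therefore has a unique zero. It lies in $(0,1)$, and $2^j|\widehat H_{n_j}-H|\le C(|D_j|+\tau_j)/\bar Y$. This proves the first assertion. The second follows because $\log n\asymp2^j$ for $n_j\le n<n_{j+1}$. ∎

> **Algorithm 1: Clustering by index, with unknown $\kappa$**
>
> **Input:** paths $\mathbf x_1,\dots,\mathbf x_N$ of lengths $l_1,\dots,l_N\ge8$.
>
> For $i=1,\dots,N$:
> 1. Compute $h_i=\widehat H_{l_i}$ from $\mathbf x_i$.
> 2. Find the smallest $i'<i$ with $|h_i-h_{i'}|\le1/\log l_i+1/\log l_{i'}$.
> 3. Put $i$ in the cluster of $i'$. If there is no such $i'$, open a new cluster.
>
> **Output:** the clusters.

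In the online setting, where both $N$ and the lengths grow, the algorithm is run on the current data at each time.

**Corollary 2.2.** *Suppose that the paths come from members of $\mathcal S$, with arbitrary dependence between them, and that each length tends to infinity. For each fixed $N$, almost surely, Algorithm 1 eventually partitions the first $N$ paths according to their indexes. This holds both offline and online.*

*Proof.* By Theorem 2.1, for each fixed pair the inequality in Line 2 eventually holds if the indexes are equal, and eventually fails otherwise. Later paths do not affect the partition of the first $N$. ∎

## 3 Self-similar Processes with Random Volatility

### 3.1 Construction

We decompose fractional Brownian motion by location and scale, and give each component a random variance. Affine-invariant Poisson processes were used to build self-similar processes by O'Brien and Vervaat (1985). Related fields appear in the multifractal constructions of Barral and Mandelbrot (2002) and Bacry and Muzy (2003).

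Let $\mathbb H=\mathbb R\times(0,\infty)$ and $\mu(dx\,da)=a^{-2}dx\,da$. The affine maps $(x,a)\mapsto(cx+h,ca)$, $c>0$, preserve $\mu$. Fix a non-zero smooth function $\psi$ with compact support in $(0,1)$, and put
$$\varphi_t(x,a)=\psi\Big(\frac{t-x}a\Big)-\psi\Big(\frac{-x}a\Big),\qquad\text{so that}\quad\int\varphi_t^2\,dx\le C\min\{a,t^2/a\}. \tag{3.1}$$
The constant $c_H=(\int a^{2H}\varphi_1^2\,d\mu)^{-1/2}$ is a smooth positive function of $H\in(0,1)$.

**Definition 3.1 (Volatility).** A *volatility* is a positive, jointly measurable random field $v$ on $\mathbb H$ such that:

- its law is affine-invariant, $\mathbb Ev=1$, and $\mathbb Ev^p<\infty$ for all $p\in\mathbb R$;
- it is a function, commuting with horizontal translations, of countably many independent Poisson processes with i.i.d. marks and intensities proportional to $\mu$.

Let $W$ be a Gaussian white noise with control measure $\mu$, independent of these Poisson processes. Define
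$$X_t^{H,v}=c_H\int a^H\sqrt{v}\,\varphi_t\,dW .$$

**Lemma 3.2.** *The process $X^{H,v}$ belongs to $\mathcal S$, with index $H$ and $\sigma=1$. It has moments of all orders and a continuous version. Its increments are strictly stationary, and $\{Z_t\}$ is mixing in the sense of ergodic theory.*

*Proof.* Given $v$, the process is centered Gaussian with covariance $c_H^2\int a^{2H}v\,\varphi_s\varphi_t\,d\mu$. Self-similarity and stationarity of the increments follow from affine invariance and the identities
$$\varphi_{ct}(cx,ca)=\varphi_t(x,a),\qquad(\varphi_{t+s}-\varphi_s)(x,a)=\varphi_t(x-s,a).$$
Jensen's inequality gives $\mathbb E|X_1^{H,v}|^{2p}\le C_p\mathbb Ev^p$ for $p\ge1$, so Kolmogorov's continuity criterion applies.

The restrictions of $W$ and of the Poisson processes to the strips $[k,k+1)\times(0,\infty)$, translated to the origin, form an i.i.d. sequence. The sequence $\{Z_t\}$ is a stationary function of it, hence mixing. Birkhoff's theorem gives wide-sense ergodicity. ∎

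Note that $B^H:=X^{H,1}$ is a standard fractional Brownian motion.

Our building block is the *label field of intensity $\nu$*. Take a Poisson process of intensity $\nu\mu$ with i.i.d. marks. Say that a point $(y,b)$ *covers* $(x,a)$ if $b\ge a$ and $|x-y|\le b$. Almost surely, every $(x,a)$ is covered by infinitely many points, finitely many of which lie below any given height. The label at $(x,a)$ is the mark of the lowest one. This field is affine-invariant.

For $K\ge1$, define the window
$$\mathcal W=[-n^K,n^K]\times[n^{-K},n^K].$$
A point covering some but not all of $\mathcal W$ satisfies either $n^{-K}\le b<n^K$ and $|y|\le2n^K$, or $b\ge n^K$ and $\big||y|-b\big|\le n^K$. These sets have total $\mu$-measure at most $4n^{2K}+4$. Hence
$$\mathbb P(\text{one point supplies the label on all of }\mathcal W)\ge1-8\nu n^{2K}. \tag{3.2}$$
This event, and the point in question, do not depend on the marks.

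### 3.2 Comparing Two Processes

For a positive definite matrix $\Sigma$, write $\|A\|_\Sigma=\|\Sigma^{-1/2}A\Sigma^{-1/2}\|_F$, where $\|\cdot\|_F$ is the Frobenius norm. Suppose that the samples from $X$ and $X'$ are mixtures of centered Gaussian vectors, with random covariances $\Sigma$ and $\Sigma'$. Under any coupling of $\Sigma$ and $\Sigma'$,
$$\Delta_n(X,X')\le\mathbb E\min\{1,2\|\Sigma-\Sigma'\|_\Sigma\}. \tag{3.3}$$
Indeed, if $\|\Sigma-\Sigma'\|_\Sigma\le1/2$, the relative entropy of $N(0,\Sigma')$ with respect to $N(0,\Sigma)$ is at most $\|\Sigma-\Sigma'\|_\Sigma^2/2$. Pinsker's inequality and the convexity of total variation then give (3.3).

The next lemma says that only the window matters. For a compact interval $J\subset(0,1)$, we take $K=3/\min_{H\in J}\min\{H,1-H\}$. Let $\Phi=(\varphi_1,\dots,\varphi_n)^T$. It vanishes unless $-a<x<n$.

**Lemma 3.3.** *Let $H,H'\in J$, $\sigma\in[1/2,2]$, and let $v,v'$ be volatilities, coupled in any way. Put*
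$$\Lambda=c_H^2a^{2H}v,\qquad\Lambda'=\sigma^2c_{H'}^2a^{2H'}v',\qquad\Sigma=\int\Lambda\,\Phi\Phi^Td\mu .$$
*Then $\Sigma$ is almost surely invertible, and*
$$\Delta_n(X^{H,v},\sigma X^{H',v'})\le\mathbb E\min\Big\{1,\,2\Big\|\int_{\mathcal W}(\Lambda-\Lambda')\Phi\Phi^Td\mu\Big\|_\Sigma\Big\}+\frac Cn,$$
*where $C$ depends only on $J$, $\psi$ and an upper bound for $\mathbb Ev^{-1}$.*

*Proof.* For $a\le1$, the functions $x\mapsto\psi((t-x)/a)$, $t=0,\dots,n$, have disjoint supports. Hence $\Sigma\ge\mathrm{diag}(q_1,\dots,q_n)$, where
$$q_t=\int_{1/2\le a\le1}\Lambda\,\psi((t-x)/a)^2\,d\mu .$$
Jensen's inequality gives $\mathbb Eq_t^{-1}\le C$. So the operator norm of $\Sigma^{-1}$ satisfies $\mathbb E\|\Sigma^{-1}\|\le Cn$.

Let $B=\int_{\mathcal W^c}(\Lambda+\Lambda')|\Phi|^2d\mu$. Only the scales $a<n^{-K}$ and $a>n^K$ contribute. By (3.1) and the choice of $K$, we have $\mathbb EB\le Cn^3n^{-6}$. The contribution of $\mathcal W^c$ to (3.3) is thus at most
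$$\mathbb E\min\{1,2\|\Sigma^{-1}\|B\}\le\big(2\,\mathbb E\|\Sigma^{-1}\|\;\mathbb EB\big)^{1/2}\le C/n .\qquad∎$$

## 4 Limits of Clustering on $\mathcal S$

### 4.1 The Integral Test

We first show that on an unresolvable family an estimator can be accurate only for few indexes.

**Lemma 4.1.** *Let $\{X^H\}_{H\in I}$ be a family as in Definition 1.2, let $0<r_n\le|I|$ and $c>0$, and let $T_n$ be an estimator. Let $G_n(c)$ be the set of $H\in I$ for which the supremum in (1.2) is at most $1/4$ and $\mathbb P(|T_n-H|\le cr_n)\ge3/4$ under $X^H$. Then the closure $\overline{G_n(c)}$ has Lebesgue measure at most $4c|I|$.*

*Proof.* Let $H,H'\in G_n(c)$ with $|H-H'|\le r_n$. Under $X^H$, the events $\{|T_n-H|\le cr_n\}$ and $\{|T_n-H'|\le cr_n\}$ have probabilities at least $3/4$ and $1/2$. They intersect, so $|H-H'|\le2cr_n$. Now cover $I$ by at most $2|I|/r_n$ intervals of length $r_n$. ∎

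**Theorem 4.2.** *Let $(r_n)$ be positive and non-increasing.*

*(i) If (1.3) fails, no family in $\mathcal S$ is unresolvable at resolution $(r_n)$.*

*(ii) Suppose that (1.3) holds, and let $0<s_n\to0$ and $\zeta>0$. There is a volatility $v$ such that the processes $X^H=X^{H,v}$, $0<H<1$, satisfy $\mathbb E(X_t^H-B_t^H)^2\le\zeta t^{2H}$ and, for every compact interval $J\subset(0,1)$,*
$$\sup\big\{\Delta_n(X^H,\sigma X^{H'}):H,H'\in J,\ |H-H'|\le r_n,\ |\log\sigma|\le s_n\big\}\to0 . \tag{4.1}$$
*In particular, this family is unresolvable at resolution $(r_n)$.*

*Proof.* Put $\omega_j=2^jr_{n_j}$. We have $\sum_{n_j\le n<n_{j+1}}(\log n)/n\asymp4^j$. By monotonicity, (1.3) is therefore equivalent to $\sum_j\omega_j^2<\infty$.

(i) Suppose that $\sum_j\omega_j^2=\infty$ and that $\{X^H\}_{H\in I}$ is unresolvable. Replacing $r_n$ by $\min\{r_n,|I|\}$ preserves both properties. Apply Lemma 4.1 to $\widehat H_n$ with $c=1/8$.

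Fix $H$ and let $e_j=2^j|\widehat H_{n_j}-H|$. By Theorem 2.1, there are $M<\infty$ and an event $E$ of probability at least $7/8$ on which $\sum_je_j^2\le M$. Then
$$\sum_j\omega_j^2\,\mathbb P(E\cap\{e_j>\omega_j/8\})\le64M .$$
So the sum of $\omega_j^2$ over those $j$ with $\mathbb P(e_j>\omega_j/8)>1/4$ is finite. By (1.2), the sum over those $j$ with $H\notin G_{n_j}(1/8)$ is also finite. Hence, for every $H\in I$,
$$\frac{\sum_{j\le m}\omega_j^2\,\mathbf 1\{H\in\overline{G_{n_j}(1/8)}\}}{\sum_{j\le m}\omega_j^2}\xrightarrow[m\to\infty]{}1 .$$
By Lemma 4.1 the left-hand side has integral at most $|I|/2$ over $I$. This contradicts dominated convergence.

(ii) The idea is to make $\log v$ an affine function of $\log a$ on the window, with a random slope that hides a change of $H$.

**Step 1: layers.** Let $\mathrm{tri}(u)=\mathrm{dist}(u,\mathbb Z)$. For $L\ge1$, take a label field of intensity $e^{-L}$ with marks $(\xi_0,\xi_1,U)$ uniform on $[-1,1]^2\times[0,1)$. A *layer of period $L$* is
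$$F(x,a)=\xi_0+\xi_1\,\mathrm{tri}(U+L^{-1}\log a),$$
where the mark is the label at $(x,a)$. It is centered and bounded by $3/2$. It is affine-invariant, since a dilation only rotates the marks $U$ modulo $1$.

Take independent layers $F_i$ with periods $L_i$, and amplitudes $\eta_i>0$ with $\sum_i\eta_i^2<\infty$. At each point the series $G=\sum_i\eta_iF_i$ converges almost surely; set $G=0$ where it diverges. Hoeffding's lemma gives $\mathbb Ee^{pG}\le\exp(Cp^2\sum_i\eta_i^2)$ for all real $p$. Thus $v=e^G/\mathbb Ee^G$ is a volatility.

**Step 2: one layer absorbs a change of parameters.** We claim that for every layer, with amplitude $\eta$ and period $L$, and all $H,H'\in J$, $\sigma\in[1/2,2]$, $n\ge2$,
$$\Delta_n(X^H,\sigma X^{H'})\le C\Big(\frac{\log n}L+\frac{L|H-H'|+|\log\sigma|}{\eta}+\frac1n\Big), \tag{4.2}$$
where $C$ does not depend on the layer.

We may assume $L\ge4K\log n$. By (3.2), outside an event of probability at most $8e^{-L/2}+4K(\log n)/L$, one point supplies the label of this layer on $\mathcal W$, and its mark $U$ is at distance more than $K(\log n)/L$ from $\frac12\mathbb Z$. Then
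$$F=\xi_0+\xi_1\big(\mathrm{tri}(U)\pm L^{-1}\log a\big)\quad\text{on }\mathcal W,$$
with a sign determined by $U$.

Build a copy $v'$ of $v$ by keeping all the randomness except the pair $(\xi_0,\xi_1)$ of this point. We have $\Lambda=\Lambda'$ on $\mathcal W$ as soon as
$$\eta(F-F')=2\log(\sigma c_{H'}/c_H)+2(H'-H)\log a .$$
This requires $(\xi_0,\xi_1)-(\xi'_0,\xi'_1)$ to equal a vector determined by $U$, of norm at most $C(L|H-H'|+|\log\sigma|)/\eta$. Two uniform vectors on a cube can be coupled to have a prescribed difference, except with probability at most a constant times its norm. Use this coupling conditionally on all the other randomness. Then $v'$ has the law of $v$, and Lemma 3.3 gives (4.2).

**Step 3: choice of layers.** Let $\theta>0$. We use two sequences of layers.

First choose $1\le M_j\to\infty$ with $\sum_jM_j^4\omega_j^2<\infty$, and take $(\eta,L)=(\theta M_j^2\omega_j,\,2^jM_j)$. For $n_j\le n<n_{j+1}$, $|H-H'|\le r_n$ and $\sigma=1$, the right-hand side of (4.2) is $O(1/M_j+1/n)$.

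Next choose increasing integers $m_i$ with $s_n\le4^{-i}$ for $n\ge m_i$, and take $(\eta,L)=(\theta2^{-i},\,m_{i+1})$. For $m_i\le n<m_{i+1}$, $H=H'$ and $|\log\sigma|\le s_n$, the right-hand side of (4.2) is $O((\log n)/n+2^{-i})$.

The triangle inequality gives (4.1). Finally, $\mathbb E(X_t^H-B_t^H)^2=t^{2H}\mathbb E(\sqrt v-1)^2$, which is at most $\zeta t^{2H}$ for small $\theta$. ∎

Along sparse sequences of path lengths, the obstruction comes arbitrarily close to $1/\log n$.

**Corollary 4.3.** *Let $r_n>0$ and $\liminf_nr_n\log n=0$. There is a volatility $v$ such that, for every estimator $T_n$, the relation $T_n-H=O_{\mathbb P}(r_n)$ under $X^{H,v}$ fails for Lebesgue almost every $H\in(0,1)$.*

*Proof.* Choose $2\le m_1<m_2<\cdots$ with $r_{m_i}\log m_i\le4^{-i}$, and let $m_0=0$. Put $r'_n=2^{-i}/\log m_i$ for $m_{i-1}<n\le m_i$. This sequence is non-increasing and satisfies (1.3). Apply Theorem 4.2(ii) and Lemma 4.1 to $(r_n')$.

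Since $r_{m_i}/r'_{m_i}\to0$, any $H$ for which the relation holds lies in $\liminf_i\overline{G_{m_i}(c)}$ for every $c>0$. By Fatou's lemma this set has measure at most $4c$. ∎

**Remark 4.4.** The factor $\sigma$ in (4.1) has two consequences for the setting of Peng et al. (2019).

1. Their simulations use the grid $k/n$ and unit variance, so that the size of the increments also carries information on $H$. For this design the relevant distance is $\Delta_n(X^H,n^{H-H'}X^{H'})$. Under (1.3) we have $r_n\log n\to0$. Taking $s_n=r_n\log n$ shows that the lower bound persists.

2. Their dissimilarity has no rate of convergence on $\mathcal S$. Given $0<s_n\to0$, apply Theorem 4.2(ii) with $\sqrt{s_n}$ in place of $s_n$. For the increments of two independent copies of $X^H$, we claim that $\mathbb P(\widehat{d^*}\le s_n)\to0$.

   Indeed, $\widehat{d^*}$ is at least a fixed multiple of the difference between the two empirical variances, both of which tend to $1$. Let $A\subset[1/2,2]$ be an interval of length $O(s_n)$, and fix $m$. For large $n$ the dilates $e^{2i\sqrt{s_n}/m}A$, $0\le i\le m$, are disjoint. By (4.1), the empirical variance falls in each with the same probability up to $o(1)$. So it falls in $A$ with probability at most $1/m+o(1)$, uniformly in $A$. Conditioning on the second path proves the claim.

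### 4.2 Unknown Number of Covariance Structures

Corollary 2.2 recovers the partition by covariance structure when the variances are equal. Without this assumption the task is impossible, even when $H$ is known. This gives a negative answer to Question 3's underlying problem of clustering wide-sense stationary ergodic processes without $\kappa$. The proof follows the diagonal scheme of Ryabko (2010), while keeping exact self-similarity.

**Theorem 4.5.** *Fix $H\in(0,1)$. No procedure decides whether two independent paths of length $n$ have the same covariance structure, with error probability tending to $0$ for every pair of members of $\mathcal S$ with index $H$.*

*Proof.* Suppose that such a procedure exists. Start from $v_0=1$ and $m_0=1$. Given $v_{j-1}$ and $m_{j-1}$, put
$$\eta_j=2^{-j}/m_{j-1},\qquad Y^{(j)}=\sqrt{1+\eta_j\xi}\;X^{H,v_{j-1}},$$
where $\xi$ is an independent uniform variable on $[-1,1]$. Conditionally on their values of $\xi$, two independent copies of $Y^{(j)}$ are members of $\mathcal S$, almost surely with different variances. By dominated convergence, there is a length $m_j>m_{j-1}$ at which the procedure separates them with probability at least $1-1/j$.

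Let $v_j=v_{j-1}(1+\eta_j\xi_j)$, where $\xi_j$ is an independent label field of intensity $\nu_j$ with marks uniform on $[-1,1]$. Write $\Sigma(v)$ for the conditional covariance matrix of the first $m_j$ observations of $X^{H,v}$. As $\nu_j\to0$, (3.2) gives $\mathbb E|\xi_j(x,a)-\xi_j(0,1)|\to0$ for each $(x,a)$. By dominated convergence,
$$\Sigma(v_j)-(1+\eta_j\xi_j(0,1))\,\Sigma(v_{j-1})\to0\quad\text{in }L^1 .$$
The matrix $\Sigma(v_{j-1})$ is invertible and does not depend on $\nu_j$. By (3.3), we can thus fix $\nu_j$ with $\Delta_{m_j}(Y^{(j)},X^{H,v_j})\le1/j$.

The fields $v_j$ converge uniformly to a volatility $v$, and $|v/v_j-1|\le C2^{-j}/m_j$. Hence $\|\Sigma(v)-\Sigma(v_j)\|_{\Sigma(v_j)}\le C2^{-j}$, and (3.3) gives $\Delta_{m_j}(X^{H,v_j},X^{H,v})\to0$. At the lengths $m_j$, the procedure therefore separates two independent copies of $X^{H,v}$ with probability tending to $1$. This is a contradiction. ∎

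## 5 Minimax Resolution under a Prescribed Speed of Ergodicity

Let $\varepsilon:[1,\infty)\to(0,\infty)$ be continuous and non-increasing, with limit $0$. Define
$$\mathcal S(\varepsilon)=\big\{X\in\mathcal S:\ \|\sigma^{-2}V_{\lfloor k\rfloor}-1\|_2\le\varepsilon(k)\text{ for all real }k\ge1\big\},\qquad\rho_n=\min_{1\le k\le n/2}\frac{\varepsilon(k)}{\log(n/k)} .$$

**Theorem 5.1.** *(i) There is an estimator $\widetilde H_n$ such that, for every $M>0$,*
$$\limsup_{n\to\infty}\sup_{X\in\mathcal S(\varepsilon)}\mathbb P\big(|\widetilde H_n-H(X)|>4M\rho_n\big)\le2/M^2 .$$

*(ii) Let $H\in(0,1)$ and $0<\beta<\min\{1/2,\,2-2H\}$. There is $C_0=C_0(H,\beta)$ with the following property. Suppose that $u\mapsto\log\varepsilon(e^u)$ is convex, that $k^\beta\varepsilon(k)$ is non-decreasing, and that $\varepsilon(1)\ge C_0$. If $0<\delta_n=o(\rho_n)$, then for large $n$ there are $X^{(n)},X'^{(n)}\in\mathcal S(\varepsilon)$, with $\sigma=1$ and indexes $H$ and $H+\delta_n$, such that $\Delta_n(X^{(n)},X'^{(n)})\to0$.*

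Here are three examples, where $A$ and $b$ are large constants.

| $\varepsilon(k)$ | Order of $\rho_n$ |
|---|---|
| $Ak^{-p}$, $0<p<1/2$ | $\varepsilon(n)$ |
| $A\exp(-(b+\log k)^p)$, $0<p<1$ | $\varepsilon(n)/(\log n)^{1-p}$ |
| $A(b+\log k)^{-p}$, $p>0$ | $\varepsilon(n)/\log n$ |

The bound $O_{\mathbb P}(\varepsilon(n))$, obtained by comparing two adjacent scales, is thus optimal for power speeds. For slower speeds it can be improved by a factor of up to $\log n$.

*Proof.* Let $k_n$ attain the minimum defining $\rho_n$. Comparison with $k=\sqrt n$ gives, for $n\ge4$,
$$\varepsilon(k_n)\le\rho_n\log n\le2\varepsilon(\sqrt n)\to0,\qquad\text{hence }k_n\to\infty . \tag{5.1}$$

(i) Put $k=\lfloor k_n\rfloor$ and $m=\lfloor n/k_n\rfloor\ge2$, and define
$$V_k^{(m)}=\frac1k\sum_{t=1}^k(X_{tm}-X_{(t-1)m})^2,\qquad\widetilde H_n=\frac{\log(V_k^{(m)}/V_k)}{2\log m},$$
with $\widetilde H_n=0$ if either average vanishes. By self-similarity, $m^{-2H}V_k^{(m)}$ has the law of $V_k$. With probability at least $1-2/M^2$, both lie within $M\varepsilon(k_n)\sigma^2$ of $\sigma^2$. Once $M\varepsilon(k_n)\le1/2$, this implies $|\widetilde H_n-H|\le2M\varepsilon(k_n)/\log m$. Since $2\log m\ge\log(n/k_n)$, this is at most $4M\rho_n$.

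(ii) Write $\delta=\delta_n$ and $H'=H+\delta$. By (5.1), $\delta\log n\to0$. Fix $J=[H,H_1]$ with $H<H_1<1-\beta/2$, so that $H'\in J$ for large $n$. Constants $C$ depend only on $J$, $\beta$ and $\psi$.

Fix $M\ge1$. We construct processes with $\limsup_n\Delta_n\le e^{-M}$. Letting $M$ grow slowly with $n$ then proves the theorem. Throughout, $n$ is large.

**Step 1: a power function below $\varepsilon$.** Put $L=\log(n/k_n)$. The function
$$u\mapsto\log\varepsilon(e^u)-\log(\log n-u)$$
is strictly increasing where $\log n-u<1/\beta$. Hence $2<1/\beta\le L\le\log n$. Together with (5.1), this shows that $\log k_n$ is an interior minimizer. So $-1/L$ is a subgradient of $\log\varepsilon(e^u)$ there, which gives $\varepsilon(k)\ge e^{-1}\rho_nL(n/k)^{1/L}$ for all $k\ge1$.

Let $\alpha=\theta\rho_nL$, where $\theta=\theta(M)>0$ is fixed in Step 3. Then
$$\alpha(n/k)^{1/L}\le e\theta\,\varepsilon(k)\quad(k\ge1),\qquad\delta L/\alpha\to0 . \tag{5.2}$$

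**Step 2: the volatilities.** Put $D=\log n+2L$, so that $\delta D\to0$. Take a Poisson process of intensity $(M/L)\mu$ with marks $\xi$ uniform on $[0,1]^3$. A point $(y,b)$ carries a pulse, supported on the box $\{|x-y|\le b,\ be^{-D}\le a\le b\}$. In terms of the height $h=D+\log(a/b)\in[0,D]$, its value is
$$\alpha\Big(\xi_1\cosh\delta h+\xi_2\frac{\sinh\delta h}{\delta L}+\xi_3\mathbf 1\{h\le1\}\Big)\in\big[0,\ C\alpha(1+h/L)\big].$$
Let $S(x,a)$ be the sum of all pulses minus its mean $\bar m$.

The boxes containing a given $(x,a)$ have intensity $(2M/L)\,dh$ on $[0,D]$. By (5.2) with $k=\sqrt n$,
$$\bar m\le CM\alpha(1+D/L)^2\le CM\alpha n^{1/(2L)}\to0,$$
$$\mathbb ES^2\le CM\alpha^2(1+D/L)^3\le CM\alpha^2n^{1/L}\to0 .$$
A box containing both $(x,a)$ and $(x',a)$ has $e^h\le2e^D\min\{1,a/|x-x'|\}$. Using $(1+h/L)^2\le e^{2h/L}$, we obtain
$$0\le\mathrm{Cov}\big(S(x,a),S(x',a)\big)\le CM\alpha^2\big(n\min\{1,a/|x-x'|\}\big)^{2/L}. \tag{5.3}$$

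Let $U$ be an independent label field of intensity $n^{-2K-1}$ with marks uniform on $[0,1)$. Put
$$A^\pm=\exp\big(\mathrm{frac}(U\pm\delta\log a)\big)\in[1,e],\qquad q=c_H^2/c_{H'}^2=1+O(\delta),$$
$$v=1+A^+S,\qquad v'=1+qA^-S',$$
where $S'$ is a copy of $S$, also independent of $U$. Since $S\ge-\bar m$, both fields are volatilities bounded below by $1/2$, with $L^2$ norm at most $2$. We take $X^{(n)}=X^{H,v}$ and $X'^{(n)}=X^{H',v'}$.

**Step 3: both processes lie in $\mathcal S(\varepsilon)$.** We treat $X^{H,v}$; the same estimates hold for $X^{H',v'}$. Let $d_t=\varphi_t-\varphi_{t-1}$. Given $v$, the increments are Gaussian with covariances $\Gamma_{st}=\int\Lambda d_sd_t\,d\mu$.

The integral $\int|d_sd_t|\,dx$ is at most $C\min\{a,1/a\}$, and vanishes unless $a\ge|s-t|-1$. Minkowski's inequality gives
$$\|\Gamma_{st}\|_2\le C(1+|s-t|)^{2H-2}\le C(1+|s-t|)^{-\beta}.$$
Since $2\beta<1$, for integers $k$ we get
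$$\mathbb E\,\mathrm{Var}(V_k\mid v)=\frac2{k^2}\sum_{s,t\le k}\mathbb E\Gamma_{st}^2\le Ck^{-2\beta}.$$

For the conditional mean, we have
$$\mathbb E(V_k\mid v)-1=c_H^2\int a^{2H}d_1^2\,\bar v_k\,d\mu,\qquad\bar v_k(x,a)=\frac1k\sum_{t=0}^{k-1}\big(v(x+t,a)-1\big).$$
The field $A^+$ is bounded and independent of $S$, and $2/L\le2\beta<1$. So (5.3) yields
$$\|\bar v_k(x,a)\|_2\le C\sqrt M\,\alpha(n/k)^{1/L}\max\{1,a\}^\beta .$$
Moreover $\int a^{2H}d_1^2\max\{1,a\}^\beta d\mu\le C$, because $\beta<2-2H_1$. By Minkowski's inequality, the bound $\lfloor k\rfloor\ge k/2$ and (5.2), for all real $k\ge1$,
$$\|V_{\lfloor k\rfloor}-1\|_2\le Ck^{-\beta}+C\sqrt M\,\theta\,\varepsilon(k).$$
Since $\varepsilon(k)\ge C_0k^{-\beta}$, this is at most $\varepsilon(k)$ when $C_0=2C$ and $\theta=1/(2C\sqrt M)$.

**Step 4: coupling.** By (3.2) and $\delta\log n\to0$, with probability tending to $1$ the field $U$ is constant on $\mathcal W$ and $A^\pm=e^Ua^{\pm\delta}$ there. On this event, on $\mathcal W$,
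$$\Lambda-\Lambda'=c_H^2e^Ua^{2H+\delta}\big(S-S'-g(a)\big),\qquad g(a)=e^{-U}\big(a^\delta/q-a^{-\delta}\big), \tag{5.4}$$
and $|g(a)|\le C\delta(1+|\log a|)$.

The number of pulses with $\log n+1\le\log b\le D-1$ and $|y|\le b/2$ is Poisson with mean $(M/L)(2L-2)\ge M$. With probability at least $1-e^{-M}$ there is one, and we select the lowest. Its box contains $[-n,n]\times[b_0,n]$, where
$$b_0=be^{-D}\in[e^{1-2L},e^{-1}]\subset[n^{-K},e^{-1}].$$

We can write $g(b_0e^h)=g_1\cosh\delta h+g_2\sinh\delta h$, with $|g_1|=|g(b_0)|\le C\delta L$ and $|g_2|\le C$. Define $g_3$ by
$$g_3\int_{b_0}^{eb_0}a^{2H+\delta-1}da=\int_{n^{-K}}^{b_0}g(a)\,a^{2H+\delta-1}da . \tag{5.5}$$
Then $|g_3|\le C\delta(1+|\log b_0|)\le C\delta L$.

Let $S'$ use the same points and marks as $S$, except for the selected mark. Conditionally on all the other randomness, couple its two uniform versions so that
$$\xi-\xi'=\alpha^{-1}(g_1,\ \delta Lg_2,\ g_3)$$
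outside an event of probability at most $C\delta L/\alpha$, which tends to $0$ by (5.2). The pair $(U,S')$ has the required law. When the coupling succeeds, $S-S'$ equals $g(a)+g_3\mathbf 1\{a\le eb_0\}$ on the selected box and vanishes elsewhere. All the events above hold together with probability at least $1-e^{-M}-o(1)$, and we now assume that they hold.

**Step 5: the scales $a\le n$ cancel exactly.** At these scales $\Phi$ vanishes unless $|x|\le n$. For such $x$,
$$S-S'-g(a)=\begin{cases}-g(a),&n^{-K}\le a<b_0,\\ g_3,&b_0\le a\le eb_0,\\ 0,&eb_0<a\le n.\end{cases}$$
For $a\le eb_0\le1$, disjointness of supports gives $\int\Phi\Phi^Tdx=a\|\psi\|_2^2(\mathrm{Id}+\mathbf 1\mathbf 1^T)$. By (5.4) and (5.5),
$$\int_{\mathcal W\cap\{a\le n\}}(\Lambda-\Lambda')\Phi\Phi^Td\mu=0 .$$

**Step 6: the scales $a>n$ are negligible.** On this part of $\mathcal W$, we have $|\Lambda-\Lambda'|\le C\delta(\log n)a^{2H}$. Since $v\ge1/2$, the spectral representation of fractional Brownian motion gives, for $u\in\mathbb R^n$,
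$$u^T\Sigma u\ge C^{-1}\int\Big|\sum_tu_t(e^{it\lambda}-1)\Big|^2|\lambda|^{-2H-1}d\lambda .$$

Fix a smooth compactly supported $\chi$ equal to $1$ on $[0,1]$. For $a>n$, let
$$f(s)=\chi(s)\big(\psi((ns-x)/a)-\psi(-x/a)\big).$$
Its $C^2$ norm is at most $Cn/a$, so $\int|\hat f(\lambda)|^2|\lambda|^{2H+1}d\lambda\le Cn^2/a^2$. Also,
$$\varphi_t=f(t/n)-f(0)=\frac1{2\pi}\int\hat f(\lambda)(e^{it\lambda/n}-1)\,d\lambda .$$
By the Cauchy–Schwarz inequality, $(u^T\Phi)^2\le Cn^{2-2H}a^{-2}\,u^T\Sigma u$ for all $u$. That is,
$$\|\Phi\Phi^T\|_\Sigma=\Phi^T\Sigma^{-1}\Phi\le Cn^{2-2H}a^{-2}.$$
At scale $a$, the support of $\Phi$ in $x$ has length at most $2a$. Together with Step 5, this gives
$$\Big\|\int_{\mathcal W}(\Lambda-\Lambda')\Phi\Phi^Td\mu\Big\|_\Sigma\le C\delta(\log n)\,n^{2-2H}\int_n^\infty a^{2H-3}da\le C\delta\log n\to0 .$$
Since $\mathbb Ev^{-1}\le2$, Lemma 3.3 yields $\limsup_n\Delta_n(X^{(n)},X'^{(n)})\le e^{-M}$. ∎

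## 6 Conclusion and Future Perspectives

On the self-similar class of Peng et al. (2019), clustering can be improved in two ways. The index can be estimated with error $o(1/\log n)$, although the covariance-based dissimilarity has no rate. The partition by index can also be recovered without knowing $\kappa$.

Both improvements are sharp. The integral test (1.3) describes exactly which resolutions can be out of reach at all large path lengths, and the partition by covariance structure cannot be recovered without $\kappa$. The examples have continuous paths, finite moments of all orders, mixing increments, and exactly the covariance of fractional Brownian motion.

Two problems remain. Theorem 5.1 gives the order of the minimax resolution but not its constant, and its lower bound requires a regular speed $\varepsilon$. It would also be useful to know which assumptions on the law, short of a parametric model, restore the rate $n^{-1/2}$.
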